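# Polynomial controllers and convergent inner approximations of the region of attraction for input-affine polynomial systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider input-affine polynomial systems with box input constraints, a bounded open state constraint set and an open target set. One semidefinite program yields an inner approximation of the region of attraction (ROA) and, through an explicit formula, an admissible static polynomial controller. As the order of the program grows, the inner approximations and the closed-loop ROAs both converge in volume to the ROA of the controlled system. No controllability or regularity assumption is needed.

On each compact subset of the ROA, with one parameter tuned to that subset, the controller of degree $d$ fails on a volume exponentially small in $d$. An example shows that, in general, no polynomial controllers achieve faster than exponential decay. If the states with steering margin at most $s$ have volume $O(s)$, the total volume lost is $O(\log^2 d/d)$. A second example forces a loss of order $1/d$ under this condition.

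When the two sets are superlevel sets of polynomials, a further semidefinite program, whose order we do not bound, gives convergent inner approximations in which the controller succeeds from every point.

## 1 Introduction

The region of attraction (ROA) $X_0$ of a target set consists of the states from which some admissible input reaches the target in finite time without violating the state constraints. For polynomial systems and a fixed final time, semidefinite programs (SDPs) provide convergent outer approximations [2] and, in the absence of control, convergent inner approximations [3].

Korda, Henrion and Jones [1] handle controlled systems with a free final time in three steps. They solve a moment relaxation, extract a polynomial controller by refining the method of [4], and approximate the closed-loop ROA from inside. Their main result, [1, Theorem 2], gives convergence in volume to this *closed-loop* ROA, which may be smaller than $X_0$. They leave convergence to $X_0$ open.

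We replace the first two steps and obtain convergence to $X_0$ with explicit rates. The results compare with earlier work as follows.

- Unlike in [1], the limit is $X_0$ itself. Each compact subset of $X_0$ lies in the inner approximation from some finite order on, and the closed-loop ROAs exhaust $X_0$ in volume (Theorem 1). The third step of [1], applied to our controllers, also converges to $X_0$ (Corollary 1).
- The closest later work [5] computes asymptotically optimal rational controllers from polynomial densities. It assumes the existence of nearly optimal Lipschitz controllers with regular occupation densities, and it gives no rate. We need no such assumption, and our controllers are polynomial.
- The rates in [6, 7] concern optimal values of relaxations, and the performance estimates in [8, 9] concern integral costs. Our rates concern the set on which a polynomial controller of degree $d$ fails. Within a compact subset of $X_0$, and for a tuned parameter, its volume decays exponentially in $d$ (Theorem 2).
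- We prove lower bounds that hold for all polynomial controllers, however they are designed (Theorems 3 and 4). In the worst case, exponential decay on compact subsets is optimal. The total loss $O(\log^2d/d)$, obtained under a linear bound on the volume of states of small margin, is optimal up to the logarithms.

Densities as certificates, and the convexifying substitution $\sigma=\rho u$, are due to Rantzer and to Prajna, Parrilo and Rantzer [10, 11]. They are applied to reach-avoid verification in [12, 13], and our variables are those of [5]. The main added ingredient is a convex constraint requiring the densities to have nonnegative real part slightly off the real domain. It gives a Harnack inequality, which turns integral estimates into a set inclusion. It also makes $\sigma/\rho$ approximable by polynomials at a geometric rate.

Two further tools are borrowed. Approximating Gaussians by sums of squares and absorbing the remainder in the Chebyshev basis is a technique used for static optimization in [14]. Our objective is the proportional fairness criterion of [15].

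Section 2 states the problem and Section 3 introduces the densities. Section 4 presents the SDP, Section 5 the controller, and Section 6 the inner approximations and convergence theorems. Section 7 proves the lower bounds.

### 1.1 Notation

Let $B=[-1,1]^n$ and $B'=[-2/3,2/3]^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $B$. The tensor Chebyshev polynomials are $T_\alpha(x)=\prod_lT_{\alpha_l}(x_l)$. Degree means total degree. The letter $C$ denotes constants that depend **only on $n$** and may change from line to line. The cone $Q_d$ consists of the polynomials
$$s_0+\sum_{l=1}^n(1-x_l^2)s_l,$$
where the $s_l$ are sums of squares and every term has degree at most $d$.

We use four classical facts [16, 17].

- **Bernstein.** A univariate $p$ of degree at most $d$ satisfies $|p'(\xi)|\le d(a^2-\xi^2)^{-1/2}\max_{[-a,a]}|p|$ for $|\xi|<a$.
- **Markov–Lukács.** A univariate polynomial of degree at most $2d$ that is nonnegative on $[-1,1]$ belongs to $Q_{2d}$.
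- **Favard.** A $2\pi$-periodic function $W$ with $j\ge1$ continuous derivatives lies within uniform distance $\frac\pi2N^{-j}\max|W^{(j)}|$ of the trigonometric polynomials of degree $N$.
- **De la Vallée Poussin.** Let $\kappa(t)=\min\{1,\max\{0,2-t\}\}$. The operator multiplying the $j$th Fourier coefficient by $\kappa(|j|/N)$ has uniform norm at most $3$. Its error is therefore at most four times that of the best approximation of degree $N$.

## 2 Problem description

Consider
$$\dot x=F(x,u):=f(x)+G(x)u,\qquad u\in U:=[0,1]^m,\tag{1}$$
where $m\ge1$ and the entries of $f$ and $G$ are polynomials of degree at most $D$. The constraint set $X\subset\mathbb R^n$ is bounded and open, and the target $X_T\subset X$ is open. We normalize the data throughout as follows.

**Assumption 1.**

1. $X\subset(-1/2,1/2)^n$.
2. $X=\{x\in B:g_X(x)>0\}$ and $X_T=\{x\in B:g_T(x)>0\}$, where $g_X,g_T$ are $1$-Lipschitz on $B$.
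3. The absolute values of the monomial coefficients of all entries of $f$, $G$ and their first partial derivatives sum to at most $1$.

This loses no generality. Items 1 and 3 follow by rescaling space and time. In item 2 one can always take the distances to the complements. For basic open semialgebraic sets one can instead take the minimum of the rescaled defining polynomials. Item 3 implies that, for $u\in U$, the field $F(\cdot,u)$ is bounded by $1$ and $1$-Lipschitz on $B$.

For $\delta>0$ and $\tau\ge0$, call $x_0$ *$(\delta,\tau)$-steerable* if some measurable input with values in $U$ generates a solution $y:[0,\tau]\to X$ of (1) with
$$y(0)=x_0,\qquad g_X(y(t))\ge\delta\ \text{ on }[0,\tau],\qquad g_T(y(\tau))\ge\delta.$$
Necessarily $\delta\le1/2$. The ROA $X_0$ is the set of states that are steerable for some pair $(\delta,\tau)$. This agrees with the definition in [1]. Define the *steering margin* on $X_0$ and its distribution function by
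$$M(x)=\sup\{\delta e^{-\tau}:x\text{ is }(\delta,\tau)\text{-steerable}\},\qquad \omega(s)=\operatorname{vol}\{x\in X_0:M(x)\le s\}.$$
The margin is a discounted variant of the reach-avoid value function of [18].

If $x_0$ is $(\delta,\tau)$-steerable and $|x-x_0|<\delta e^{-\tau}$, Gronwall's inequality shows that $x$ is $(\delta-e^\tau|x-x_0|,\tau)$-steerable. Hence $X_0$ is open and $M$ is continuous. Moreover, the points of a compact subset of $X_0$ are steerable with a common $\delta$ and bounded $\tau$. Since $M>0$ on $X_0$, we always have $\omega(s)\to0$ as $s\to0$.

A polynomial controller $u(x)$ is *admissible* if $u(X)\subset U$. Its *closed-loop ROA* $X_0^{\rm cl}(u)\subset X_0$ is the open set of states from which the solution of
$$\dot x=\bar f(x):=F(x,u(x))$$
enters $X_T$ before leaving $X$.

## 3 Occupation densities

Suppose that an ensemble of trajectories has occupation density $\rho$, with time weighted by $e^{\beta t}$. With $\sigma=\rho u$, Liouville's equation reads
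$$\operatorname{div}(\rho f+G\sigma)-\beta\rho+\rho_T=\rho_0,$$
where $\rho_0$ and $\rho_T$ are the initial and final densities. The sign of $\beta$ is opposite to that of the discount in [1, 5]. Mass therefore grows along trajectories, and a bounded density must eventually discharge it through $\rho_T$. We will allow a large discharge only in the target.

From now on, fix an integer $k$ and a real number $\beta$ with
$$k\ge D+1,\qquad 4n+4\le\beta\le k,\tag{2}$$
and put $r=1/(12nk)$. For $p=\sum_\alpha p_\alpha T_\alpha$, define
$$\mathcal C_lp=\sum_\alpha\cosh(\alpha_l/k)\,p_\alpha T_\alpha.$$
Our densities belong to the convex cone
$$\mathcal H_k=\{p:\deg p\le k,\ \ \mathcal C_lp\in Q_{4k}\text{ for }l=1,\dots,n\},$$
which contains the nonnegative constants.

**Lemma 1.** *Let $p\in\mathcal H_k$. Then $p\equiv0$ or $p>0$ on $B$. If $P(\theta)$ is obtained from $p$ by setting $x_l=\cos\theta$ and fixing the other coordinates in $[-1,1]$, then*
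$$\tfrac13P(\theta_0)\le|P(\theta)|\le3P(\theta_0)\qquad\text{for }\theta_0\in\mathbb R,\ \theta\in\mathbb C,\ |\theta-\theta_0|\le\tfrac1{2k}.\tag{3}$$
*Moreover, for $x,y\in B'$,*
$$|\partial_lp(x)|\le3k\,p(x),\qquad\text{and}\qquad p(x)\le2p(y)\ \text{ if }|x-y|_\infty\le\tfrac52r.\tag{4}$$

**Proof.** It suffices to prove the inequalities for $p+\varepsilon$ and let $\varepsilon\downarrow0$. So assume that $\mathcal C_lp>0$ on $B$. For real $\theta$, the number $\operatorname{Re}P(\theta\pm i/k)$ is the value of $\mathcal C_lp$ at $x_l=\cos\theta$. Since $\operatorname{Re}P$ is harmonic and periodic, it is positive on the strip $|\operatorname{Im}\theta|\le1/k$.

Thus $w=(P-P(\theta_0))/(P+P(\theta_0))$ maps the disc $|\theta-\theta_0|<1/k$ into the unit disc. Schwarz's lemma gives $|w(\theta)|\le k|\theta-\theta_0|$. This implies (3), and also $|P'(\theta_0)|\le2kP(\theta_0)$.

On $B'$ we have $|\sin\theta_0|\ge\sqrt5/3$, which gives the first part of (4). The second follows from $\exp(3k\cdot\frac52nr)=e^{5/8}<2$. Finally, the inequality $|P'|\le2kP$ survives the limit $\varepsilon\downarrow0$ in every coordinate, so one zero of $p$ in $B$ forces $p\equiv0$. ∎

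## 4 The semidefinite program

Let $Z=r\mathbb Z^n\cap B'$. This grid has $(16nk+1)^n$ points and includes the corners of $B'$. The program of order $k$ is
$$\begin{array}{rll}
\text{maximize}&\Big(\prod_{z\in Z}\rho(z)\Big)^{1/|Z|}\\[1mm]
\text{subject to}&\operatorname{div}(\rho f+G\sigma)-\beta\rho+\rho_T\in Q_{4k},\\
&\sigma_i,\ \rho-\sigma_i,\ \rho_T\in\mathcal H_k,&i=1,\dots,m,\\
&\rho(z)\le1,&z\in Z,\ g_X(z)\le2/k,\\
&\rho_T(z)\le1,&z\in Z,\ g_T(z)\le2/k.
\end{array}\tag{5}$$
The geometric mean is semidefinite representable [19]. Hence (5) is an SDP whose size is polynomial in $k$ and $m$ for fixed $n$.

Every feasible $\rho$ lies in $\mathcal H_k$. Comparing a point $x\in B'$ with a nearest grid point and using (4), we get
$$\rho(x)\le2\ \text{ if }g_X(x)\le1/k,\qquad\rho_T(x)\le2\ \text{ if }g_T(x)\le1/k.\tag{6}$$

By Lemma 7(b) in Appendix A, the point $(\rho,\sigma,\rho_T)=(1/(\beta+1),0,1)$ is feasible. The supremum is therefore positive. It is finite by (4), because $\rho\le1$ at the corners of $B'$.

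Exact optimization is unnecessary. We call a feasible point a *solution* if $\prod_Z\rho(z)$ is at least half its supremum. We denote the density $\rho$ of any solution by $\rho_k$. The next lemma shows that it nearly dominates all feasible densities.

**Lemma 2.** *Every feasible $\rho$ satisfies $\rho\le k^C\rho_k$ on $B'$.*

**Proof.** Put $\nu=|Z|$ and fix $z_0\in Z$. The density $(1-1/\nu)\rho_k+\rho/\nu$ belongs to a feasible point. Its product over $Z$ is at least
$$\Big(1-\frac1\nu\Big)^{\nu-1}\frac{\rho(z_0)}{\nu\rho_k(z_0)}\prod_{z\in Z}\rho_k(z).$$
Hence $\rho(z_0)\le2e\nu\rho_k(z_0)$. By (4), $\rho\le8e\nu\rho_k$ on $B'$. ∎

To bound $\rho_k$ from below at a given state, it is thus enough to build one feasible point around one open-loop trajectory.

**Lemma 3.** *If $x_0$ is $(\delta,\tau)$-steerable, then*
$$\rho_k(x_0)\ge k^{-C}\exp\Big(\frac{k\delta e^{-\tau}}{64n}-\beta\tau\Big).\tag{7}$$
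*In addition, $\rho_k\ge k^{-C}$ on $B'$.*

**Proof.** The last assertion follows from Lemma 2 and the constant feasible point. Put $\mu=\delta e^{-\tau}$. If $k\mu<6$, that assertion implies (7), so assume $k\mu\ge6$.

*A moving Gaussian.* Let $y(t)$ and $u(t)$ be the trajectory and input from $x_0$. Prolong them with zero input up to $\tau'=\tau+1/k$. Then $g_X(y(t))\ge\delta-1/k$ on $[0,\tau']$, and $g_T(y(\tau'))\ge\delta-1/k$. Set $F_t=F(\cdot,u(t))$ and
$$a(t)=e^{-(\beta+1)(\tau'-t)},\qquad b(t)=\frac{ke^{-2t}}{8n\mu}\le k^2,\qquad\Gamma_t(x)=e^{-b(t)|x-y(t)|^2}.$$
Differentiation gives, for almost every $t$,
$$\partial_t(a\Gamma_t)+a\big[\operatorname{div}(\Gamma_tF_t)-\beta\Gamma_t\big]=a\Gamma_tq_t,$$
where, with $y=y(t)$,
$$q_t(x)=1+\operatorname{div}F_t(x)+2b(t)\big[|x-y|^2-(x-y)\cdot(F_t(x)-F_t(y))\big].$$
We have $\|q_t\|\le k^C$, and $q_t\in Q_{2k}$ by Lemma 7(b). Integration over $[0,\tau']$ gives
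$$\int a\big[\operatorname{div}(\Gamma_tF_t)-\beta\Gamma_t\big]dt+\Gamma_{\tau'}=a(0)\Gamma_0+\int a\Gamma_tq_t\,dt.\tag{8}$$

*Passage to polynomials.* Lemma 8 in Appendix B provides a number $\varepsilon=k^Ce^{-k\mu/(8n)}$ and squares $\psi_t$ of degree at most $k$, continuous in $t$. They satisfy $\psi_t+\varepsilon\in\mathcal H_k$, and they approximate $\Gamma_t$ and its first derivatives within $\varepsilon$ on $B$. Define
$$\tilde\rho=\int a(\psi_t+\varepsilon)\,dt,\qquad\tilde\sigma=\int a(\psi_t+\varepsilon)u(t)\,dt.$$
An integral of elements of a finite-dimensional convex cone lies in that cone. Hence $\tilde\sigma_i$ and $\tilde\rho-\tilde\sigma_i$ belong to $\mathcal H_k$.

Since $\int a\,dt\le1$, comparison with (8) shows that
$$\operatorname{div}(\tilde\rho f+G\tilde\sigma)-\beta\tilde\rho+\psi_{\tau'}+\varepsilon=a(0)\psi_0+\int a\psi_tq_t\,dt+R,$$
where $R$ is a polynomial of degree at most $2k$ with $\|R\|\le k^C\varepsilon$. The first two terms on the right lie in $Q_{4k}$. Put
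$$\tilde\rho_T=\psi_{\tau'}+\varepsilon+(4k+2)^n\|R\|.$$
By Lemma 7(a), the triple $(\tilde\rho,\tilde\sigma,\tilde\rho_T)$ satisfies all the cone constraints of (5).

*Scaling.* If $z\in Z$ and $g_X(z)\le2/k$, then $|z-y(t)|\ge\delta-3/k\ge\delta/2$ for all $t$. Consequently,
$$b(t)|z-y(t)|^2\ge\frac{k\mu}{32n}e^{-2/k}\ge\frac{k\mu}{64n}.$$
The same bound holds at $t=\tau'$ when $g_T(z)\le2/k$. Thus $\tilde\rho$ and $\tilde\rho_T$ are at most $k^Ce^{-k\mu/(64n)}$ at their respective constrained grid points. Multiplying the triple by $k^{-C}e^{k\mu/(64n)}$ makes it feasible.

For $0\le t\le1/k$ we have $\psi_t(x_0)+\varepsilon\ge\Gamma_t(x_0)\ge e^{-1}$. Also $e^{-\tau}\ge\mu\ge1/k$ and $\beta+1\le2k$. Therefore
$$\tilde\rho(x_0)\ge\frac{e^{-(\beta+1)\tau'}}{ek}\ge e^{-3}k^{-2}e^{-\beta\tau}.$$
Lemma 2, applied to the scaled triple, gives (7). ∎

## 5 Controller extraction

Take any feasible point of (5) with $\rho\not\equiv0$. The rational controller $\hat u=\sigma/\rho$ maps $B$ into $U$. We make it polynomial by damping its Chebyshev series $\hat u_i=\sum_\alpha\hat u_{i,\alpha}T_\alpha$. Set
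$$\mathcal V_N\hat u_i=\sum_\alpha\Big(\prod_l\kappa(\alpha_l/N)\Big)\hat u_{i,\alpha}T_\alpha,\qquad\eta_N=100\cdot3^ne^{-N/(6k)}.$$
Let $N$ be the smallest integer with $N\ge12k$ and $250N\eta_N\le\beta$, and define
$$u_i=\frac{\mathcal V_N\hat u_i+\eta_N}{1+2\eta_N},\qquad i=1,\dots,m.\tag{9}$$

**Lemma 4.** *The controller (9) is admissible and has degree at most $Ck\log(2k/\beta)$. Its closed-loop field satisfies*
$$\operatorname{div}(\rho\bar f)\ge\tfrac\beta2\rho-\rho_T,\qquad|\operatorname{div}\bar f|\le7k\qquad\text{on }B'.\tag{10}$$

**Proof.** The degree is at most $2nN$, and the choice of $N$ gives $N\le Ck\log(2k/\beta)$.

We first estimate the error of $\mathcal V_N$ for an arbitrary $N\ge12k$. Let $W(\theta)=\hat u_i(\cos\theta_1,\dots,\cos\theta_n)$. By (3), in each variable separately, $W$ is holomorphic and bounded by $9$ on discs of radius $1/(2k)$ with real centre. Cauchy's estimate gives $|\partial_l^jW|\le9(2kj)^j$.

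Take $j=\lfloor N/(6k)\rfloor$ in Favard's inequality. The best approximation of degree $N$ in one variable then has error at most $\frac{9\pi}23^{-j}\le43e^{-N/(6k)}$. Applying the de la Vallée Poussin operator in one variable at a time, we obtain
$$\|\hat u_i-\mathcal V_N\hat u_i\|\le\sum_{l=1}^n3^{l-1}\cdot4\cdot43e^{-N/(6k)}\le\eta_N.$$
In particular, $0\le u_i\le1$ on $B$.

The polynomial $(\mathcal V_{2N}-\mathcal V_N)\hat u_i$ has degree less than $4N$ in each variable and norm at most $2\eta_N$. By Bernstein's inequality, its partial derivatives are bounded by $12N\eta_N$ on $B'$. Doubling $N$ multiplies this bound by at most $2e^{-2}<1/2$. Summing over $N,2N,4N,\dots$ gives
$$|\partial_l(\hat u_i-\mathcal V_N\hat u_i)|\le24N\eta_N\quad\text{on }B'.$$

By (4), $|\partial_l\hat u_i|\le6k$ on $B'$. For the chosen $N$, it follows that on $B'$
$$|u_i-\hat u_i|\le2\eta_N\le\frac\beta{10k},\qquad|\partial_l(u_i-\hat u_i)|\le25N\eta_N\le\frac\beta{10}.$$
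Now (4) and item 3 of Assumption 1 give
$$|\operatorname{div}(\rho G(u-\hat u))|\le\Big(3k\frac\beta{10k}+\frac\beta{10}\Big)\rho\le\frac\beta2\rho.$$
Together with the first constraint of (5), this proves the first inequality in (10). The second follows from $|\partial_lu_i|\le7k$ and item 3 of Assumption 1. ∎

## 6 Inner approximations

Keep the feasible point and controller of Section 5, and let $\Phi_t$ be the closed-loop flow. For $x\in B'$ put
$$\zeta(x)=\inf\{t\ge0:g_X(\Phi_tx)\le1/k\}\in[0,\infty].$$
For $S\subset B'$ write $S_t=\{x\in S:\zeta(x)>t\}$. Then $\Phi_t(S_t)\subset X$. The following estimate controls the mass of states whose trajectories do not penetrate the target.

**Lemma 5.** *Let $S\subset B'$ be a Borel set of volume at most $2$, and let $h>0$. Suppose that $g_T(\Phi_tx)\le1/k$ whenever $x\in S$ and $0\le t<\min\{\zeta(x),h\}$. Then*
$$\int_S\rho\,dx\le e^{-\beta h/2}\int_{\Phi_h(S_h)}\rho\,dx+5k.$$

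**Proof.** Fix $x\in S$, and put $t_*=\min\{\zeta(x),h\}$ and $J_t=e^{-\beta t/2}\det\nabla\Phi_t(x)$. For $t<t_*$, inequalities (6) and (10) give
$$\frac d{dt}\big[\rho(\Phi_tx)J_t\big]=\big[\operatorname{div}(\rho\bar f)-\tfrac\beta2\rho\big](\Phi_tx)\,J_t\ge-2J_t.$$
If $\zeta(x)\le h$, then $\rho(\Phi_{t_*}x)\le2$ by (6), and $J_{t_*}\le1+7k\int_0^{t_*}J_t\,dt$ by (10). In all cases, therefore,
$$\rho(x)\le\mathbb I_{S_h}(x)\,\rho(\Phi_hx)J_h+2+(14k+2)\int_0^{t_*}J_t\,dt,$$
where the first term is zero outside $S_h$. Integrate over $S$ and change variables. Since
$$\int_S\int_0^{t_*}J_t\,dt\,dx=\int_0^he^{-\beta t/2}\operatorname{vol}\Phi_t(S_t)\,dt\le\frac2\beta\le\frac14,$$
the last two terms contribute at most $4+(14k+2)/4\le5k$. ∎

Define the threshold
$$\Theta_k=20k\,(12n^{3/2}k)^n.$$

**Lemma 6.** *For every feasible point with $\rho\not\equiv0$ and its controller (9),*
$$\int_{X\setminus X_0^{\rm cl}(u)}\rho\,dx\le5k\qquad\text{and}\qquad\{x\in X:\rho(x)>\Theta_k\}\subset X_0.\tag{11}$$

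**Proof.** For the inequality, apply Lemma 5 to $S=X\setminus X_0^{\rm cl}(u)$ and let $h\to\infty$.

For the inclusion, consider the compact set $E=[-1/2,1/2]^n\setminus X_0$. Let $E^s$ be its open $s$-neighbourhood, and put $I(s)=\int_{E^s}\rho\,dx$. Choose a maximal subset of $E$ with pairwise distances at least $r$. The open balls of radius $2r$ about its points cover $E^r$ and lie in $B'$. The concentric balls of radius $r/2$ are disjoint and lie in $E^{r/2}$. By (4),
$$I(r)\le2\cdot4^nI(r/2).\tag{12}$$

We next apply Lemma 5 with $S=E^{r/2}$ and $h=\log2$. The volume of $S$ is at most $(1+r)^n\le2$. Given $x\in S$, choose $y_0\in E$ with $|x-y_0|<r/2$. Let $y(t)$ solve (1) from $y_0$ under the open-loop input $t\mapsto u(\Phi_tx)$.

Let $t<\zeta(x)$ and $t\le h$. As long as $y$ stays in $B$, Gronwall's inequality gives $|y(t)-\Phi_tx|<r$, and hence $g_X(y(t))>1/k-r>0$. So $y$ in fact stays in $X$. Because $y_0\notin X_0$, it follows that $y(t)\in X\setminus X_0\subset E$. In particular $g_T(y(t))\le0$, whence $g_T(\Phi_tx)\le1/k$. Thus Lemma 5 applies, and $\Phi_h(S_h)\subset E^r$.

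Using (12) and $\beta\ge4n+4$, we obtain
$$I(r/2)\le2^{-\beta/2}I(r)+5k\le\tfrac12I(r/2)+5k.$$
Hence $I(r/2)\le10k$. For each $y_0\in E$, the cube of side $r/\sqrt n$ centred at $y_0$ lies in $E^{r/2}$, apart from its corners. By (4),
$$\rho(y_0)\le2(\sqrt n/r)^nI(r/2)\le\Theta_k.\qquad∎$$

### 6.1 Convergence

Let $u^k$ be the controller (9) obtained from a solution of (5), and define
$$X_k^{\mathcal I}=\{x\in X:\rho_k(x)>\Theta_k\}.$$

**Theorem 1.** *Consider system (1) under the normalization of Assumption 1. Take $\beta=4n+4$ and $k\ge\max\{4n+4,D+1\}$. Every solution of (5) has the following properties, with $C$ depending only on $n$.*

*(a) The inner approximation satisfies*
$$\Big\{x\in X_0:M(x)>\frac{C\log k}k\Big\}\subset X_k^{\mathcal I}\subset X_0.$$

*(b) The controller $u^k$ is admissible, has degree at most $Ck\log k$, and satisfies*
$$\int_{X_0\setminus X_0^{\rm cl}(u^k)}\exp\Big(\frac{kM(x)}{64n}\Big)dx\le k^C.$$

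*(c) We have $\operatorname{vol}(X_k^{\mathcal I}\setminus X_0^{\rm cl}(u^k))\le(12k)^{-n}$.*

*Consequently, each compact subset of $X_0$ lies in $X_k^{\mathcal I}$ for all large $k$, and*
$$\operatorname{vol}\Big(X_0\setminus\big(X_k^{\mathcal I}\cap X_0^{\rm cl}(u^k)\big)\Big)\le\omega\Big(\frac{C\log k}k\Big)+(12k)^{-n}\longrightarrow0.\tag{13}$$

**Proof.** Let $x$ be $(\delta,\tau)$-steerable and put $\mu=\delta e^{-\tau}$. If $k\mu\ge1$, then $e^{-\beta\tau}\ge k^{-4n-4}$, so (7) gives $\rho_k(x)\ge k^{-C}e^{k\mu/(64n)}$. If $k\mu<1$, the same bound follows from the last assertion of Lemma 3. Taking the supremum over $(\delta,\tau)$ gives
$$\rho_k\ge k^{-C}e^{kM/(64n)}\quad\text{on }X_0.\tag{14}$$

Since $\Theta_k\le k^C$, part (a) follows from (14) and the inclusion in (11). Part (b) follows from (14), the inequality in (11) and Lemma 4. By (11), the volume in (c) is at most $5k/\Theta_k\le(12k)^{-n}$. The final assertions follow from (a) and (c), since $M$ is continuous and positive on $X_0$. ∎

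**Remark 1.** If $\omega(s)=O(s)$, the bound (13) is $O(\log k/k)$. Given a controller degree $d$, choosing $k$ proportional to $d/\log d$ makes it $O(\log^2d/d)$.

### 6.2 Choice of the growth rate $\beta$

Theorem 1 requires no information about $X_0$. For a prescribed compact subset, a larger $\beta$ removes the factor $\log k$ from the degree of the controller.

**Theorem 2.** *Under Assumption 1, let $K\subset X_0$ be compact. Choose $\delta>0$ and $\bar\tau$ such that each point of $K$ is $(\delta,\tau)$-steerable for some $\tau\le\bar\tau$, with $\delta\le1/2$. Put*
$$\lambda=\frac{\delta e^{-\bar\tau}}{128n(\bar\tau+1)}.$$
*For $k\ge\max\{D+1,(4n+4)/\lambda\}$ and $\beta=\lambda k$, the controller $u^k$ is admissible, has degree at most $Ck\log(2/\lambda)$, and satisfies*
$$\operatorname{vol}\big(K\setminus X_0^{\rm cl}(u^k)\big)\le k^C\exp\Big(-\frac{k\delta e^{-\bar\tau}}{128n}\Big).$$
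*In particular, there is $c_K>0$ such that, for all large $d$, the method yields a controller of degree at most $d$ that fails on a subset of $K$ of volume at most $e^{-c_Kd}$.*

**Proof.** Condition (2) holds, and Lemma 4 gives admissibility and the degree bound. Since $\beta\bar\tau\le k\delta e^{-\bar\tau}/(128n)$, Lemma 3 gives
$$\rho_k\ge k^{-C}\exp\big(k\delta e^{-\bar\tau}/(128n)\big)\quad\text{on }K.$$
The inequality in (11) yields the volume bound. For the last assertion, take $k$ proportional to $d$. ∎

### 6.3 Invariance of the inner approximations

Every point of $X_k^{\mathcal I}$ belongs to $X_0$, but $u^k$ may fail on a small part of this set. The third step of [1] provides sets without such exceptions.

Suppose, as in [1], that $g_X$ and $g_T$ are polynomials, and let $\bar f$ be the closed-loop field of $u^k$. We use the following variant of the dual program of [1, Section 6], in polynomials $v$ and $w$:
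$$\begin{array}{rll}
\text{maximize}&\int_Bw\,dx\\
\text{subject to}&w\le1,\quad w\le v&\text{on }B,\\
&v\le0&\text{on }B\cap\{g_X\le0\},\\
&\nabla v\cdot\bar f\ge v&\text{on }B\cap\{g_T\le0\}.
\end{array}\tag{15}$$
Its SDP of order $\ell$ certifies each inequality by a weighted sum of squares of degree at most $2\ell$. The weights are $1$, the $1-x_l^2$ and, where relevant, $-g_X$ or $-g_T$. By Putinar's theorem [20], every polynomial that is strictly positive on the set in question has such a certificate of some degree.

**Corollary 1.** *In the setting of Theorem 1, let $g_X$ and $g_T$ be polynomials. For each $k$, the SDP (15) of some finite order has a feasible pair with $\int_Bw\,dx>\operatorname{vol}X_k^{\mathcal I}-k^{-n}$. For any such pair, the set $Y_k=\{x\in B:v(x)>0\}$ satisfies*
$$Y_k\subset X_0^{\rm cl}(u^k)\subset X_0,\qquad\operatorname{vol}(X_0\setminus Y_k)\le\omega\Big(\frac{C\log k}k\Big)+k^{-n}\longrightarrow0.$$
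*Closed-loop trajectories starting in $Y_k$ remain in $Y_k$ until they enter $X_T$.*

**Proof.** The inclusion and invariance follow the argument of [1, Lemmas 3 and 4]. We have $Y_k\subset X$. Along a trajectory from $Y_k$, the positive value of $v$ grows at least like $e^t$ until the target is entered. The trajectory therefore stays in $Y_k$ up to that time, which is finite because $v$ is bounded on $B$. Since $\int_Bw\,dx\le\operatorname{vol}Y_k$, the volume estimate follows from Theorem 1(a).

By Theorem 1(c), it remains to show that the SDP values approach $\operatorname{vol}X_0^{\rm cl}(u^k)$. This is the analogue of [1, Theorem 2], and we include a direct proof.

Let $K\subset X_0^{\rm cl}(u^k)$ be compact. There are $h>0$ and compact sets $K_1\subset X$, $K_2\subset X_T$ such that each trajectory from $K$ reaches $K_2$ before time $h$ while staying in $K_1$. Choose a smooth $\chi$ with values in $[0,1]$, compactly supported in $X$ and equal to $1$ on $K_1$. Choose a smooth $\varphi\ge0$, compactly supported in $X_T$ and positive on $K_2$. With $\Psi_t$ the flow of $\chi\bar f$, set
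$$v_0(x)=\int_0^h(e^{-t}-e^{-h})\,\varphi(\Psi_tx)\,dt.$$
This function is smooth and nonnegative, positive on $K$, and zero outside $X$.

Integration by parts gives $\chi\nabla v_0\cdot\bar f\ge v_0$ outside $X_T$. At such points with $\chi>0$, it follows that $\nabla v_0\cdot\bar f\ge v_0$. At such points with $\chi=0$, the function $v_0$ attains its minimum $0$, so $\nabla v_0=0$ and the same inequality holds.

Scale $v_0$ so that $v_0\ge1$ on $K$. For $\varepsilon>0$, the pair $v=v_0-\varepsilon$, $w=\min\{1,v_0\}-2\varepsilon$ satisfies all inequalities of (15) strictly. Its objective is at least $\operatorname{vol}K-2^{n+1}\varepsilon$. Approximate $v$, its gradient and $w$ uniformly by polynomials, and apply Putinar's theorem. Since $K$ and $\varepsilon$ are arbitrary, the claim follows. ∎

## 7 Examples

The two examples below limit what any polynomial controller can achieve. We write them with $u\in[-1,1]$ and take $g_X,g_T$ to be the distances to the complements. Normalizing them as in Assumption 1 only changes time by a constant factor.

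In both examples $X=(-1/2,1/2)^n$. By Bernstein's inequality, an admissible controller of degree at most $d$ satisfies
$$|\partial_lu(x)|\le3d\qquad\text{for }x\in X\text{ with }|x_l|\le1/4.\tag{16}$$

### 7.1 A planar system with a triangular target

Consider
$$\dot x_1=1,\qquad\dot x_2=u,\qquad X_T=\{x\in X:2|x_2|<-x_1\}.$$

**Theorem 3.** *For this system $\omega(s)=O(s)$, and every admissible controller of degree at most $d$, $d\ge1$, satisfies*
$$\operatorname{vol}\big(X_0\setminus X_0^{\rm cl}(u)\big)\ge\frac1{500d}.$$

**Proof.** The quantity $x_1+|x_2|$ never decreases and is negative on $X_T$. Hence it is negative on $X_0$. Conversely, let $x\in X$ satisfy $x_1+|x_2|<0$, and put $h=\min\{-x_1-|x_2|,\,x_1+1/2\}$. Move to the axis $x_2=0$ at full speed. This takes time at most $1/2$, keeps $g_X\ge h$, and ends with $g_T\ge h/\sqrt5$. Thus $X_0=\{x\in X:|x_2|<-x_1\}$, and $M$ is at least a constant multiple of $h$. This proves $\omega(s)=O(s)$.

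By the symmetry $(x_2,u)\mapsto(-x_2,-u)$, assume $u(0)\ge0$. Put $a=1/(24d)$. By (16), $u\ge-1/4$ on $[-a,a]^2$. Consider the initial states with
$$-1/2<x_1<-a,\qquad-a/8<x_1+x_2<0.$$
They belong to $X_0$ and occupy an area $(1/2-a)a/8\ge1/(500d)$.

Follow one of their trajectories as long as it stays in $X$. Since $x_1+x_2$ never decreases, we have $x_2>-x_1-a/8>-x_1/2$ while $x_1\le-a$. At $x_1=-a$ we have $x_2>7a/8$. During the next $a$ units of time, $\dot x_2\ge-1/4$ whenever $|x_2|\le a$, so $x_2\ge5a/8>-x_1/2$. After that, $x_1\ge0$. The trajectory never enters the target. ∎

Thus the rate of Remark 1 is optimal up to the factor $\log^2d$.

### 7.2 A three-dimensional system with a split target

Consider
$$\dot x_1=1,\qquad\dot x_2=x_3u,\qquad\dot x_3=0,\qquad X_T=\{x\in X:x_1>3/8,\ 16x_2^2>x_3^2\}.$$
For $0<\delta\le1/8$, let
$$K_\delta=[-1/4,0]\times[-1/4,1/4]\times[\delta,2\delta].$$
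From a point of $K_\delta$, apply $u=1$ if $x_2\ge0$ and $u=-1$ otherwise, until $x_1=7/16$. This takes time less than $1$, keeps $g_X\ge1/16$, and ends with $g_T\ge\delta/8$. Hence $K_\delta$ is a compact subset of $X_0$.

**Theorem 4.** *For this system, every admissible controller of degree at most $d$ satisfies, for all $0<\delta\le1/8$,*
$$\operatorname{vol}\big(K_\delta\setminus X_0^{\rm cl}(u)\big)\ge\frac{\delta^2}{16}e^{-4\delta d}.$$

**Proof.** Fix $x_3\in[\delta,2\delta]$, and consider the segment $x_1=3/8$, $|x_2|\le x_3/8$. A trajectory through this segment has $|x_2|\le x_3/4$ while $3/8\le x_1<1/2$, so it misses the target.

Flow the segment backwards to a given $x_1\in[-1/4,0]$. This takes time at most $5/8$, during which $|x_2|\le3x_3/4<1/4$. The image therefore lies in $K_\delta$. By (16), $|x_3\partial_2u|\le6\delta d$ along the way. The image thus has length at least $(\delta/4)e^{-4\delta d}$. Integrating over $x_1$ and $x_3$ gives the result. ∎

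For large $d$, Theorem 2 gives the upper bound $d^C\exp(-c\,\delta d/\log(1/\delta))$ in this example, with $c>0$ independent of $\delta$. Exponential decay in $d$ is therefore optimal, and the dependence of the exponent on $\delta$ is optimal up to $\log(1/\delta)$.

The example also explains the exceptional set in Theorem 1(c). No set containing $K_\delta$ lies entirely within the closed-loop ROA of an admissible polynomial controller.

## 8 Conclusion

For input-affine polynomial systems with box inputs and bounded open constraint and target sets, the SDP (5) yields inner approximations and polynomial controllers that recover the whole ROA in the limit. When the sets are polynomial superlevel sets, Corollary 1 provides the convergence sought in [1]. It does so for a modified procedure, and we make no claim about the original moment-based extraction.

Three limitations remain. A factor $\log^2d$ separates Remark 1 from Theorem 3. The order of the optional program (15) is finite, but we have not bounded it. Finally, the densities span an exponentially large range of values, and we have not studied the numerical conditioning of (5).

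## Appendix A

This appendix gives the sum-of-squares identities used in Section 4.

**Lemma 7.**

*(a) If $\deg p\le2k$, then $p+(4k+2)^n\|p\|\in Q_{4k}$.*

*(b) For fixed $u\in U$ and $y\in B$, the polynomials*
$$1+\operatorname{div}_xF(x,u)\qquad\text{and}\qquad|x-y|^2-(x-y)\cdot(F(x,u)-F(y,u))$$
*belong to $Q_{2k}$.*

**Proof.** Let $P=\prod_lP_l(x_l)$ be either $T_\alpha$ or $x^\alpha$. The Markov–Lukács theorem applies to each $1-P_l^2$. The identities
$$1-P^2=\sum_l(1-P_l^2)\prod_{j<l}P_j^2,\qquad2(1\pm P)=(1\pm P)^2+(1-P^2)$$
then give $1\pm P\in Q_{2\deg P}$.

For (a), note that $p$ has at most $(2k+1)^n$ Chebyshev coefficients, each of modulus at most $2^n\|p\|$. For the first polynomial in (b), the moduli of the monomial coefficients of $\operatorname{div}_xF$ sum to at most $1$.

For the second polynomial, put $\xi=x-y$ and write
$$F_i(x,u)-F_i(y,u)=\sum_j\xi_j\int_0^1\partial_jF_i(sx+(1-s)y,u)\,ds.$$
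Since $y\in B$, substituting $sx+(1-s)y$ for $x$ does not increase the sum of the moduli of the coefficients. Hence $\xi\cdot(F(x,u)-F(y,u))$ is a linear combination of terms $\xi_i\xi_jx^\alpha$, with $\deg x^\alpha\le D-1$, whose weights have moduli summing to at most $1$. The claim follows from
$$|\xi|^2\pm\xi_i\xi_jx^\alpha=\frac{(\xi_i+\xi_j)^2}4(1\pm x^\alpha)+\frac{(\xi_i-\xi_j)^2}4(1\mp x^\alpha)+\Big(|\xi|^2-\frac{\xi_i^2+\xi_j^2}2\Big).\qquad∎$$

## Appendix B

This appendix approximates Gaussians within the cone $\mathcal H_k$.

**Lemma 8.** *Let $6/k\le\mu\le1$, $0<b\le k/(8n\mu)$, $y\in B$ and $\Gamma(x)=e^{-b|x-y|^2}$. There is a square polynomial $\psi$ of degree at most $k$, depending continuously on $(b,y)$, such that*
$$\|\psi-\Gamma\|\le\varepsilon,\qquad\max_l\|\partial_l(\psi-\Gamma)\|\le\varepsilon,\qquad\psi+\varepsilon\in\mathcal H_k,$$
*where $\varepsilon=k^Ce^{-k\mu/(8n)}$.*

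**Proof.** Put $s=k\mu/(8n)$ and note that $b\le k^2$. Fix $l$ and expand
$$\gamma(\xi)=e^{-b(\xi-y_l)^2/2}=\sum_jc_jT_j(\xi).$$
For $|\operatorname{Im}\theta|\le\mu$ we have $|\gamma(\cos\theta)|\le e^{b\sinh^2(\mu)/2}\le e^{b\mu^2}\le e^s$. Shifting the contour in the Fourier integral gives $|c_j|\le2e^{s-j\mu}$. For $j>k/(2n)$ we have $j\mu/2>2s$, and therefore
$$|c_j|\le2e^{-s}e^{-j\mu/2}\le2e^{-s}e^{-3j/k}.$$

Let $p_l=\sum_{j\le k/(2n)}c_jT_j$ and $\mathcal E=\{\cos\theta:|\operatorname{Im}\theta|\le1/k\}$. We have $|T_j|\le e^{j/k}$ on $\mathcal E$ and $|T_j'|\le j^2$ on $[-1,1]$. Summing the tails gives
$$|p_l-\gamma|\le Cke^{-s}\ \text{ on }\mathcal E,\qquad|p_l'-\gamma'|\le Ck^3e^{-s}\ \text{ on }[-1,1].$$
Also $|\gamma|\le e$ on $\mathcal E$ and $|\gamma'|\le2k^2$ on $[-1,1]$. Hence $\psi=\prod_lp_l(x_l)^2$ satisfies both approximation bounds. It has degree at most $k$ and is continuous in $(b,y)$.

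It remains to prove membership in $\mathcal H_k$. For $w=\xi+i\eta\in\mathcal E$ we have $|\eta|\le2/k$ and
$$\gamma(w)^2=\exp\big(-b(\xi-y_l)^2+b\eta^2-2ib\eta(\xi-y_l)\big).$$
If the real part is negative, then $2b|\eta||\xi-y_l|>\pi/2$. This forces $b(\xi-y_l)^2>k^2/(9b)\ge s$. Thus $\operatorname{Re}\gamma^2\ge-e^{4-s}$ throughout $\mathcal E$, and so $\operatorname{Re}p_l^2\ge-\varepsilon_1$ there, with $\varepsilon_1=k^Ce^{-s}$.

It follows that the univariate polynomial $\mathcal C_l(p_l^2)+\varepsilon_1$ is nonnegative on $[-1,1]$. With $\Pi=\prod_{j\ne l}p_j(x_j)^2$, write
$$\mathcal C_l(\psi+\varepsilon)=\big(\mathcal C_l(p_l^2)+\varepsilon_1\big)\Pi+(\varepsilon-\varepsilon_1\Pi).$$
The first term lies in $Q_{4k}$ by the Markov–Lukács theorem. By Lemma 7(a), so does the second once $\varepsilon\ge(4k+2)^n\varepsilon_1\|\Pi\|$. Since $\|\Pi\|\le k^C$, this holds for an $\varepsilon$ of the stated form. ∎

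## References

[1] M. Korda, D. Henrion, C. N. Jones. Controller design and region of attraction estimation for nonlinear dynamical systems. arXiv:1310.2213, 2013.

[2] D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. *IEEE Trans. Automat. Control* 59, 2014.

[3] M. Korda, D. Henrion, C. N. Jones. Inner approximations of the region of attraction for polynomial dynamical systems. arXiv:1210.3184, 2012.

[4] A. Majumdar, R. Vasudevan, M. M. Tobenkin, R. Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. arXiv:1305.7484, 2013.

[5] M. Korda, D. Henrion, C. N. Jones. Controller design and value function approximation for nonlinear dynamical systems. *Automatica* 67, 2016. arXiv:1503.06650.

[6] M. Korda, D. Henrion, C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762, 2016.

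[7] C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

[8] M. Jones, M. M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828, 2020.

[9] K. Kunisch, D. Vásquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

[10] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 2001.

[11] S. Prajna, P. A. Parrilo, A. Rantzer. Nonlinear control synthesis by convex optimization. *IEEE Trans. Automat. Control* 49, 2004.

[12] S. Prajna, A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. *SIAM J. Control Optim.* 46, 2007.

[13] B. Xue. Reach-avoid verification using Lyapunov densities. arXiv:2302.02777, 2023.

[14] S. Gribling, E. de Klerk, J. C. Vera. Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube. *Optimization*, 2026.

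[15] F. P. Kelly, A. K. Maulloo, D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Oper. Res. Soc.* 49, 1998.

[16] R. A. DeVore, G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[17] G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, 4th edition, 1975.

[18] K. Margellos, J. Lygeros. Hamilton–Jacobi formulation for reach–avoid differential games. *IEEE Trans. Automat. Control* 56, 2011.

[19] A. Ben-Tal, A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.

[20] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.
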